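# Worst-case error rates of untruncated POD models built from optimally timed snapshots of the solution and its time derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time derivative snapshots improve the interpolation-based error bounds of proper orthogonal decomposition (POD). We ask whether the advantage survives when each method uses its own best snapshot times. We consider semilinear systems of arbitrary dimension and stiffness, with a symmetric dissipative linear part, an analytic nonlinearity and a solution with $s\ge1$ bounded derivatives. The $m$ snapshot times are fixed in advance, the snapshots are exact, and the basis is not truncated. We determine the smallest worst-case error of the Galerkin model up to powers of $m$. Over the whole time interval it is $e^{-\pi\sqrt{sm}}$ without derivative snapshots and $e^{-\pi\sqrt{2sm}}$ with them. At times bounded away from zero it is $e^{-\pi\sqrt{(2s+1)m}}$ for both methods, because the error there is essentially a quadrature error. Snapshots of higher derivatives are also covered.

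## 1. Introduction

Large stiff systems of differential equations are often replaced by reduced order models (ROMs). In POD, the equations are projected onto a space computed from snapshots of a solution. One must decide when to take the snapshots and what to record at each time.

Kostova, Oxberry, Chand and Arrighi [10] compared recording the solution (Method 1) with recording the solution and its time derivative (Method 2). When no singular value is neglected, their bounds are of second and fourth order in the snapshot spacing. These orders come from Lagrange and Hermite interpolation. Their experiments, with equidistant snapshots, favor Method 2, and they name the selection of snapshot times as a further goal.

The two decisions have mostly been studied separately. Difference quotients were used as snapshots by Kunisch and Volkwein [11], and their role in pointwise bounds was examined in [8, 9, 5]. García-Archilla, John and Novo [4] proved bounds of arbitrary algebraic order in the spacing for sufficiently smooth solutions of semilinear parabolic equations. Kunisch and Volkwein [12] optimized snapshot times numerically for a given system. Exponential convergence in the number of snapshots is known for one-parameter elliptic problems [13, 6] and for snapshots of the Laplace transform [7]. We know of no matching upper and lower bounds for Galerkin models built from optimally timed snapshots of a trajectory.

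This paper asks whether Method 2 is still better *when both methods use their best times*. For the class of systems and the untruncated models defined in Section 2, the smallest worst-case errors with $m$ times are as follows, up to powers of $m$.

| Error measured on | Method 1 | Method 2 |
|---|---|---|
| $[0,1]$ | $e^{-\pi\sqrt{sm}}$ | $e^{-\pi\sqrt{2sm}}$ |
| $[a,1]$ with $a>0$, or one fixed positive time | $e^{-\pi\sqrt{(2s+1)m}}$ | $e^{-\pi\sqrt{(2s+1)m}}$ |

Away from the initial time, Method 1 thus attains the rate of Method 2 with half as many snapshot vectors.

The proof has two new parts. First, we show that the error inherited from the initial layer is essentially the integral of an analytic function that vanishes at the snapshot times and is bounded independently of the stiffness. At nodes of Gauss type, simple zeros reduce such an integral as much as double zeros do. Second, for arbitrary snapshot times we construct linear systems whose Galerkin models have errors of the predicted size.

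Several tools are classical. The redundancy of derivatives in optimal quadrature of bounded analytic functions goes back to Bojanov [2]; see also [1]. The estimates for Blaschke products come from Newman [14] and Ganelius [3]. Ritz projections and negative-norm estimates are standard for parabolic Galerkin methods [16].

Section 2 contains the setting and background. Section 3 derives the upper bounds. Section 4 gives the examples and the main result, Theorem 4.2.

## 2. Notations and relevant background

Let $y(t)\in\mathbb R^n$ be a solution of
$$\dot x=f(x,t)=-Ax+g(x,t),\qquad t\in[0,1].\tag{2.1}$$
The Euclidean norm on $\mathbb C^n$ and the induced matrix norm are written $\|\cdot\|$. Fix integers $s,\nu\ge1$ and numbers $\Lambda\ge1$ and $a\in(0,1]$.

**Assumption 1.** The matrix $A$ is real, symmetric and positive semidefinite. The function $g$ is holomorphic on
$$\mathcal N=\bigcup_{t\in[0,1]}\{(x,z)\in\mathbb C^{n}\times\mathbb C:\ \|x-y(t)\|<1/\Lambda,\ |z-t|<1/\Lambda\},$$
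is real for real arguments, and satisfies $\|g_x\|,\|g_z\|\le\Lambda$ on $\mathcal N$.

**Assumption 2.** $\|y^{(i)}(t)\|\le\Lambda$ for $1\le i\le s$ and $t\in[0,1]$.

A reaction-diffusion system with polynomial reaction terms and symmetrically discretized diffusion is a typical example. Neither $n$ nor $\|A\|$ is restricted. Positive constants $C$ and $c$ depend only on $s,\nu,\Lambda,a$.

### 2.1 Snapshots and the worst-case error

Given times $0=t_1<\dots<t_m=1$, *Method $\nu$* uses the space
$$V=\operatorname{span}\{y^{(i)}(t_j):\ 0\le i<\nu,\ 1\le j\le m\}.$$
For $\nu=1,2$ these are the methods of [10] with all nonzero singular values retained. Let $P$ be the orthogonal projection onto $V$ and put $A_V=PA|_V$. The ROM and its error are
$$\dot y_P=Pf(y_P,t),\qquad y_P(0)=y(0),\qquad \mathbf e=y-y_P .$$
The error counts as infinite if $(y_P(t),t)$ leaves $\mathcal N$. For $\mathcal T\subset[0,1]$ define
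$$\mathcal E_{\nu,m}(\mathcal T)=\inf_{t_1,\dots,t_m}\ \sup_{n,A,g,y}\ \sup_{t\in\mathcal T}\|\mathbf e(t)\|,$$
where the middle supremum runs over all problems satisfying Assumptions 1 and 2. Throughout,
$$p=\lceil\nu/2\rceil .$$

### 2.2 The solution at complex times

Let $D(t,r)=\{z:\operatorname{Re}z\ge t,\ |z-t|\le r\}$. Continue $y$ from $t\in[0,1]$ along a ray with unit direction $\omega$, where $\operatorname{Re}\omega\ge0$. We have $\operatorname{Re}\langle-\omega Ax,x\rangle\le0$ and $\ddot y=-A\dot y+g_x\dot y+g_z$. Hence $\|\dot y\|$ grows along the ray at a rate of at most $\Lambda\|\dot y\|+\Lambda$. There is therefore a positive $r_0=r_0(\Lambda)\le1/(2\Lambda)$ such that $y$ is holomorphic on $D(t,r_0)$, with $\|y(z)-y(t)\|\le1/(2\Lambda)$.

At such points Cauchy's estimates bound the derivatives of $g$ of any fixed positive order, independently of $n$. Put $G(z)=g(y(z),z)$, so that
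$$y^{(i+1)}=-Ay^{(i)}+G^{(i)}.$$
For $i\ge1$, the difference $G^{(i)}-g_xy^{(i)}$ involves only derivatives of $y$ of order below $i$. Induction and Gronwall's inequality along the rays bound $y^{(i)}$ and $G^{(i)}$ for $1\le i\le s$. Integration then bounds $G(z)-G(0)$. Solving the last equation for $Ay^{(i)}$, we get on every $D(t,r_0)$
$$\|y^{(i+1)}(z)\|+\|A(y^{(i)}(z)-y^{(i)}(0))\|\le C,\qquad 0\le i<s.\tag{2.2}$$

### 2.3 Blaschke products and quadrature

For nodes $x_1,\dots,x_k\in[0,1]$ put
$$b(x)=\prod_{j=1}^k\frac{x-x_j}{x+x_j}.$$
We use Ganelius' theorem in the form given in [15, Theorem 4.2]. The nodes can be made distinct by a small perturbation.

**Theorem 2.1.** *For each $\alpha>0$ there is $C_\alpha$ such that, for all large $k$, some distinct nodes in $(0,1)$ satisfy*
$$\max_{0\le x\le1}x^\alpha|b(x)|\le C_\alpha e^{-\pi\sqrt{\alpha k}}.$$

We also need a weighted form of Bojanov's result, which we derive for completeness. Let $w$ be positive and continuous on $[0,1]$. Choose the nodes to minimize
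$$\mathcal I=\int_0^1w(x)\,b(x)^{2p}\,dx,$$
which is a continuous function on $[0,1]^k$. No minimizing node equals $0$, since its factor in $b$ would have the largest possible modulus. For $x_j>0$,
$$\frac{\partial\mathcal I}{\partial x_j}=-2p\int_0^1w\,b^{2p}\,\frac{2x}{x^2-x_j^2}\,dx.\tag{2.3}$$
This is positive at $x_j=1$. Thus all minimizing nodes are interior, and (2.3) vanishes.

These nodes are also distinct. If two of them equal $x_*$, replace them by $x_*e^{\pm\epsilon}$. Put $T=(x-x_*)/(x+x_*)$ and $\kappa=\tanh^2(\epsilon/2)$. The product of the two factors changes from $T^2$ to $(T^2-\kappa)/(1-\kappa T^2)$. The $\kappa$-derivative of its $2p$-th power at $\kappa=0$ is $-2pT^{4p-2}(1-T^4)$. This is negative almost everywhere, so $\mathcal I$ would decrease.

Now let $H$ be a bounded holomorphic vector function on $\operatorname{Re}x>0$, with zeros of order at least $2p-1$ at the nodes. Then $H/b^{2p}$ has at most simple poles, with residues $h_j$. The function
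$$\Psi(x)=\frac{H(x)}{b(x)^{2p}}-\sum_{j}h_j\Bigl(\frac1{x-x_j}+\frac1{\bar x+x_j}\Bigr)$$
is bounded and harmonic in the half-plane. On the imaginary axis and at infinity, the sum vanishes and $|b|=1$. The maximum principle gives $\|\Psi\|\le\sup\|H\|$. For real $x$ the bracket equals $2x/(x^2-x_j^2)$, so (2.3) gives $\int_0^1 wH=\int_0^1 wb^{2p}\Psi$. This proves the following.

**Proposition 2.2.** *The nodes minimizing $\mathcal I$ are distinct points of $(0,1)$. Every bounded holomorphic $H$ on the right half-plane with zeros of order at least $2p-1$ at these nodes satisfies*
$$\Bigl\|\int_0^1wH\,dx\Bigr\|\le\mathcal I\,\sup\|H\|.$$

## 3. Error bounds for the ROM methods

### 3.1 An error inequality for a general reduced space

Let $v(t)$ be a smooth curve in $V$. Split $\mathbf e=\rho+\vartheta$, where $\rho=y-v$ and $\vartheta=v-y_P$. Then
$$\dot\vartheta+A_V\vartheta=-P\dot\rho-PA\rho+P[g(y,t)-g(y_P,t)].\tag{3.1}$$
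The matrices $e^{-tA_V}$, $t\ge0$, are contractions. As long as $\|\mathbf e\|\le1/(2\Lambda)$, it follows for $t'\le t$ that
$$\|\mathbf e(t)\|\le\|\mathbf e(t')\|+2\max_{[t',t]}\|\rho\|+\int_{t'}^t\bigl(\|\dot\rho\|+\|PA\rho\|+\Lambda\|\mathbf e\|\bigr)\,dr.\tag{3.2}$$
Taking $v\equiv y(0)$ and using (2.2) and Gronwall's inequality, we obtain
$$\|\mathbf e(t)\|\le C_0t.\tag{3.3}$$
Fix $\tau>0$ such that $4\tau\le\min(r_0,a)$ and $e^\Lambda C_0\tau\le1/(8\Lambda)$.

Our other choices of $v$ are Ritz projections. For $0<h\le1$, let $R_h$ project orthogonally onto $V$ in the norm
$$\|x\|_{(h)}^2=\|x\|^2+h\langle Ax,x\rangle,$$
and put $\rho_h(z)=(I-R_h)y(z)$. This function is holomorphic and has a zero of order at least $\nu$ at every snapshot time. Moreover,
$$PA\rho_h=-h^{-1}P\rho_h,\qquad \|\rho_h(z)\|\le\|y(z)-v\|_{(h)}\quad\text{for all }v\in V+\mathrm iV.\tag{3.4}$$

### 3.2 Snapshot times and projection estimates

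Let $m$ be large and set $\delta=e^{-m}$. We use three groups of times. If some times coincide, arbitrary ones are added to bring the total to $m$.

*The first group* consists of $\delta_i=(i-1)\delta/s$ for $1\le i\le s$. The polynomial $q$ interpolating $y$ at these times has coefficients in $V$. In terms of divided differences,
$$\begin{aligned}y(z)-q(z)&=y[\delta_1,\dots,\delta_s,z]\prod_{i\le s}(z-\delta_i)\\&=\bigl(y[\delta_1,\dots,\delta_{s-1},z]-y[\delta_1,\dots,\delta_s]\bigr)\prod_{i<s}(z-\delta_i).\end{aligned}$$
Apply the Hermite–Genocchi formula and (2.2) on the convex set $D(0,r_0)$. The first expression gives $\|y-q\|\le C|z+\delta|^s$, and the second gives $\|A(y-q)\|\le C|z+\delta|^{s-1}$. By (3.4),
$$\|\rho_h(z)\|\le C|z+\delta|^{s-1/2}\,|z+\delta+h|^{1/2},\qquad z\in D(0,r_0).\tag{3.5}$$

*The second group* consists of $j/M$ for $1\le j\le M$, where $M=\lceil K\sqrt m\rceil$. For $t\in[\tau,1]$ the disk $|z-t|\le\tau$ lies in $D(t-\tau,r_0)$. On this disk $\|\rho_1\|\le C$, by (3.4) with $v=y(0)$.

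At least $M\tau/8-1$ of these times lie in $[t-\tau/8,t]$. The corresponding Blaschke factors of the disk have modulus below $1/2$ on $|z-t|\le\tau/8$. The maximum principle and Cauchy's estimate give
$$\|\rho_1(t)\|+\|\dot\rho_1(t)\|\le C\eta\quad\text{on }[\tau,1],\qquad\eta=2^{-M\tau/8}.\tag{3.6}$$
Fix $K$ so large that $\eta\le e^{-\pi\sqrt{(2s+1)\nu m}}$.

Combining (3.3) on $[0,\tau]$ with (3.2) for $v=R_1y$ on $[\tau,1]$, we find
$$\|\mathbf e\|\le e^\Lambda(C_0\tau+C\eta)\le1/(4\Lambda)$$
for large $m$. By continuity, the ROM solution exists on $[0,1]$ and (3.2) holds throughout.

*The third group* contains the remaining $k=m-M-s$ times. Note that $\sqrt k\ge\sqrt m-C$. The function
$$\zeta(z)=\frac{3\tau z}{4\tau^2-z^2}$$
maps the interior $\Omega$ of $D(0,2\tau)$ conformally onto the right half-plane. It maps $[0,\tau]$ onto $[0,1]$, with $c\le\zeta'\le C$ there. We take the times $\zeta^{-1}(x_j)$, for distinct nodes $x_j\in(0,1)$ specified below.

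Put $B=b\circ\zeta$, so that $|B|=1$ on $\partial\Omega$. The right side of (3.5) is the modulus of a holomorphic function without zeros. Dividing $\rho_h$ by this function and by $B^\nu$, and applying the maximum principle, gives
$$\rho_h=B^\nu\psi_h,\qquad\|\psi_h(z)\|\le C|z+\delta|^{s-1/2}|z+\delta+h|^{1/2}\quad\text{in }\Omega.\tag{3.7}$$

### 3.3 The error on the whole interval

Choose the nodes from Theorem 2.1 with $\alpha=s/\nu$. Then
$$r^s|B(r)|^\nu\le C\varepsilon\quad\text{on }[0,\tau],\qquad\varepsilon=e^{-\pi\sqrt{s\nu m}}.$$

Consider an interval $[h,2h]$ with $h=2^{-j}\tau\ge\delta$ and $j\ge1$. On it, (3.7) and Cauchy's estimate give $\|\psi_h\|\le Ch^s$ and $\|\dot\psi_h\|\le Ch^{s-1}$. The rational function $b^\nu$ has at most $3k$ intervals of monotonicity in $(0,1)$. The variation of $B^\nu$ on $[h,2h]$ is therefore at most $Cm\varepsilon h^{-s}$. With (3.4) this yields
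$$\max_{[h,2h]}\|\rho_h\|+\int_h^{2h}\bigl(\|\dot\rho_h\|+\|PA\rho_h\|\bigr)\,dr\le Cm\varepsilon .$$

There are at most $Cm$ such intervals. They cover $[0,\tau]$ except for an initial interval shorter than $2\delta$, where (3.3) applies. Add the inequalities (3.2), taking $v=R_hy$ on $[h,2h]$ and $v=R_1y$ on $[\tau,1]$. The result is
$$\|\mathbf e(t)\|\le C(\delta+m^2\varepsilon+\eta)+\Lambda\int_0^t\|\mathbf e\|\,dr.$$
Gronwall's inequality gives the first upper bound.

**Proposition 3.1.** *For all large $m$ there are $m$ snapshot times such that, for every problem satisfying Assumptions 1 and 2, the error of Method $\nu$ obeys*
$$\max_{[0,1]}\|\mathbf e\|\le Cm^2e^{-\pi\sqrt{s\nu m}}.$$

### 3.4 The error away from the initial time

Fix $t\in[a,1]$ and take $v=R_1y$ throughout, so that $\rho=\rho_1$. Put
$$J(z)=g_x(y(z),z),\qquad L(z)=A_V-PJ(z)|_V .$$
By (3.4) and Taylor's theorem, (3.1) becomes
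$$\dot\vartheta+L\vartheta=P[-\dot\rho+(I+J)\rho+Q],\qquad\|Q\|\le C\|\mathbf e\|^2.$$
Let $U(r)$ be the propagator of the homogeneous equation from time $r$ to time $t$. It satisfies $U'=UL$ and $U(t)=I$, and $\|U(r)\|\le e^\Lambda$ for $0\le r\le t$.

We have $\vartheta(0)=\rho(0)=0$. Use variation of constants, integrate the term containing $\dot\rho$ by parts on $[0,\tau]$, and apply (3.6) on $[\tau,t]$. This gives
$$\|\mathbf e(t)\|\le\Bigl\|\int_0^\tau F\,dr\Bigr\|+C\eta+C\int_0^1\|\mathbf e\|^2dr,\qquad F=U'P\rho+UP(I+J)\rho.\tag{3.8}$$

*The linear term.* The equation $U'=UL$ continues $U$ holomorphically to $D(0,4\tau)$. Every point of this set is reached from $4\tau\le t$ along a segment whose direction has nonpositive real part. Along such a segment the term $UA_V$ cannot increase the norm of a row vector $u^TU$. Hence $\|U\|\le C$ on $D(0,4\tau)$.

Cauchy's estimate now gives $\|U'(2\tau)\|\le C$. Moreover $U''=U'L-UPJ'|_V$, and $\|J'\|\le C$. The same argument, along segments starting from $2\tau$, gives $\|U'\|\le C$ on $\Omega$. These bounds do not involve $\|A\|$.

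By (3.5) we can therefore write
$$F(z)=(z+\delta)^{s-1/2}H(\zeta(z)),\qquad\sup\|H\|\le C,$$
where $H$ has zeros of order at least $\nu\ge2p-1$ at the nodes. Define a weight by
$$w(x)\,dx=(r+\delta)^{s-1/2}dr,\qquad x=\zeta(r).$$
Choose the nodes of Proposition 2.2 for this weight. They depend neither on the problem nor on $t$, and
$$\Bigl\|\int_0^\tau F\,dr\Bigr\|\le C\mathcal I.\tag{3.9}$$

*The quadratic term.* Equation (3.1) can also be written as
$$P\dot{\mathbf e}+(I+A_V)\vartheta=P[\mathbf e+g(y,\cdot)-g(y_P,\cdot)].$$
Take the inner product with $\chi=(I+A_V)^{-1}P\mathbf e$. Since $\langle\vartheta,\mathbf e\rangle=\|\mathbf e\|^2-\langle\rho,\mathbf e\rangle$ and $\|\chi\|^2\le\langle\mathbf e,\chi\rangle$, Young's inequality gives
$$\tfrac12\tfrac{d}{dr}\langle\mathbf e,\chi\rangle+\tfrac12\|\mathbf e\|^2\le\|\rho\|^2+(1+\Lambda)^2\langle\mathbf e,\chi\rangle .$$
On $[0,\tau]$, (3.7) and $\nu\ge p$ imply $\|\rho\|^2\le C(r+\delta)^{s-1/2}B^{2p}$. By Gronwall's inequality and (3.6),
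$$\int_0^1\|\mathbf e\|^2dr\le C\int_0^1\|\rho\|^2dr\le C(\mathcal I+\eta^2).\tag{3.10}$$

*The size of $\mathcal I$.* We have $w(x)\le C(x+\delta)^{s-1/2}$. Compare the minimizing nodes with those of Theorem 2.1 for $\alpha=(s+\frac12)/(2p)$:
$$\mathcal I\le C\delta+Ce^{-\pi\sqrt{(2s+1)pk}}\int_\delta^1\frac{dx}x\le Cm\,e^{-\pi\sqrt{(2s+1)pm}}.$$
Inserting (3.9) and (3.10) into (3.8), we arrive at the second upper bound.

**Proposition 3.2.** *For all large $m$ there are $m$ snapshot times such that, for every problem satisfying Assumptions 1 and 2, the error of Method $\nu$ obeys*
$$\max_{[a,1]}\|\mathbf e\|\le Cm\,e^{-\pi\sqrt{(2s+1)pm}}.$$

## 4. Worst-case examples

Now let the times $0=t_1<\dots<t_m=1$ be arbitrary, and put $N=\nu m$. We use the systems
$$\dot y=-Ay,\qquad A=\operatorname{diag}(\lambda_0,\dots,\lambda_N),\quad\lambda_i\ge0,\qquad\|(I+A)^sy(0)\|\le1.\tag{4.1}$$
They satisfy Assumptions 1 and 2. For $t\in(0,1]$, let $E(t)\le2$ be the supremum of $\|\mathbf e(t)\|$ over these systems.

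### 4.1 Systems whose reduced space is a hyperplane

Let $\mathcal S$ be the real span of the $N$ functions $\lambda^le^{-t_j\lambda}$, where $0\le l<\nu$ and $1\le j\le m$. Then $V=\{q(A)y(0):q\in\mathcal S\}$. By the classical zero count for exponential polynomials, a nonzero element of $\mathcal S$ has at most $N-1$ real zeros.

Take distinct $\lambda_0,\dots,\lambda_N\ge0$ and real numbers $c_i$, not all zero, such that
$$\sum_i c_iq(\lambda_i)=0\qquad\text{for all }q\in\mathcal S .$$
By the zero count, no $c_i$ vanishes. Given a vector $\xi$ with nonzero entries, set $y_i(0)=c_i/\xi_i$. The space $V$ then has dimension $N$ and is orthogonal to $\xi$, so $V=\xi^\perp$. Rescaling the initial value to satisfy (4.1) shows that
$$\|\mathbf e(t)\|\le E(t)\sum_i(1+\lambda_i)^s|c_i/\xi_i|.\tag{4.2}$$

**Example A.** Take $\xi=(1,\dots,1)^T$. Then
$$\langle\mathbf e(t),\xi\rangle=\sum_i c_i\phi(\lambda_i),\qquad \phi(\lambda)=e^{-t\lambda}.$$
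In this example put $\gamma=s$ and $\mu=\nu$.

**Example B.** Here the ROM acquires a slowly decaying mode that the full system does not have. Suppose that $\theta\in[1,2]$ is at distance at least $1/(2N)$ from every $\lambda_i$, and that there are eigenvalues on both sides of $\theta$. Let $n_i\le N$ be the number of eigenvalues on the same side as $\lambda_i$. Define
$$u_i=(n_i|\lambda_i-\theta|)^{-1/2},\qquad\xi=(A-\theta I)u .$$
Then $\langle u,\xi\rangle=1-1=0$. Hence $u\in V$ and $A_Vu=\theta u$. It follows that $\langle y_P(t),u\rangle=e^{-\theta t}\langle y(0),u\rangle$, and so
$$\langle\mathbf e(t),u\rangle=-\sum_ic_i\phi(\lambda_i),\qquad\phi(\lambda)=\frac{e^{-\theta t}-e^{-\lambda t}}{\lambda-\theta}=\int_0^te^{-\theta(t-r)}e^{-r\lambda}\,dr .$$
We have $\|u\|^2\le4N$. Since $1+\lambda_i\le7N|\lambda_i-\theta|$, we also have $|\xi_i|^{-1}\le\sqrt7\,N(1+\lambda_i)^{-1/2}$. In this example put $\gamma=s-\frac12$ and $\mu=2p$.

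In both examples (4.2) gives
$$\Bigl|\sum_ic_i\phi(\lambda_i)\Bigr|\le6N^{3/2}E(t)\sum_i|c_i|(1+\lambda_i)^\gamma.\tag{4.3}$$

### 4.2 Choice of the eigenvalues

Let $q_1,\dots,q_N$ be a basis of $\mathcal S$ and let $X\ge4$. Choose weighted Fekete points $\lambda_1,\dots,\lambda_N\in[0,X]$, that is, points maximizing
$$\frac{|\det[q_j(\lambda_i)]|}{\prod_{i=1}^N(1+\lambda_i)^\gamma}.$$
The maximum is positive, so the points are distinct.

One of the points is $0$. Otherwise all could be shifted to the left by some $\sigma>0$. This would multiply the determinant by $\exp(\sigma\nu\sum_j t_j)>1$ and decrease the denominator.

Each of the other $N-1$ points excludes an interval of length $1/N$ from the choice of $\theta$. We can therefore choose $\theta\in[1,2]$ at distance at least $1/(2N)$ from all the points.

Let $\ell_i\in\mathcal S$ be the Lagrange basis for these points. Cramer's rule and maximality give
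$$|\ell_i(\lambda)|(1+\lambda_i)^\gamma\le(1+\lambda)^\gamma,\qquad\lambda\in[0,X].$$
For any further point $\lambda_0\in[3,X]$, take $c_0=1$ and $c_i=-\ell_i(\lambda_0)$. The conditions of Example B hold, since $0<\theta\le\lambda_0-1$. By (4.3), the interpolant $q=\sum_i\phi(\lambda_i)\ell_i$ satisfies
$$|\phi(\lambda)-q(\lambda)|\le Cm^{5/2}E(t)(1+\lambda)^\gamma\tag{4.4}$$
on $[3,X]$.

As $X\to\infty$, these interpolants stay bounded on $[3,4]$. Since $\mathcal S$ is finite-dimensional, both $q$ and $\theta$ converge along a subsequence. Thus (4.4) holds on all of $[3,\infty)$ for some $q\in\mathcal S$ and, in Example B, some $\theta\in[1,2]$.

### 4.3 Lower bounds

We test (4.4) with a functional that annihilates $\mathcal S$. For $0<h\le t$ put $d=s+\nu+1$ and
$$\beta(z)=\prod_{j=2}^m\frac{z-t_j}{z+t_j},\qquad W(z)=\frac{z^d}{(1+z)^{d+2}}\,\beta(hz)^\mu .$$
The rational function $W$ has only negative poles and is $O(z^{-2})$ at infinity. It is therefore the Laplace transform of an exponentially decaying function $\kappa$.

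On the disk $|z-\mathrm i\omega|\le|\omega|/(4m)$, each factor of $\beta(hz)$ has modulus at most $(4m+1)/(4m-1)$. Hence $|W(z)|\le C|\omega|^d(1+|\omega|)^{-d-2}$ on that disk. By Cauchy's estimate,
$$|W^{(d)}(\mathrm i\omega)|\le Cm^d(1+|\omega|)^{-d-2}.$$
Fourier inversion of $W$ and $W^{(d)}$ yields $|\kappa(x)|\le Cm^d(1+x)^{-d}$.

Define
$$\mathcal L\varphi=\int_0^\infty\varphi(3+x/h)\,\kappa(x)\,dx .$$
For $\varphi(\lambda)=e^{-r\lambda}$ its value is $e^{-3r}W(r/h)$. As a function of $r$, this vanishes to order at least $\nu$ at every $t_j$, including $t_1=0$. Differentiation in $r$ shows that $\mathcal L$ annihilates $\mathcal S$. Since $d\ge\gamma+2$, (4.4) gives
$$|\mathcal L\phi|\le Cm^{d+5/2}E(t)\,h^{-\gamma}.$$

In Example A take $h=t$, so that $|\mathcal L\phi|\ge c|\beta(t)|^\nu$. In Example B the exponent $\mu$ is even, so $W\ge0$ on the positive axis and
$$\mathcal L\phi=\int_0^te^{-\theta(t-r)}e^{-3r}W(r/h)\,dr\ge c\int_{h/2}^h\beta(r)^{2p}\,dr .$$
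We have obtained lower bounds that contain the snapshot times explicitly.

**Proposition 4.1.** *For arbitrary times $0=t_1<\dots<t_m=1$ and $0<h\le t\le1$, the worst-case error of Method $\nu$ over the systems (4.1) satisfies*
$$E(t)\ge c\,m^{-s-\nu-7/2}\max\Bigl\{t^s|\beta(t)|^\nu,\ \int_{h/2}^hr^{s+1/2}\beta(r)^{2p}\,\frac{dr}r\Bigr\}.$$

To eliminate the times we average, following Newman [14]. For $t_j>0$,
$$\int_0^\infty\log\Bigl|\frac{r-t_j}{r+t_j}\Bigr|\,\frac{dr}r=-\frac{\pi^2}2,$$
and the integrand is nonpositive. Given $\alpha>0$, let $\ell$ be the smallest multiple of $\log2$ that is not below $\pi\sqrt{\mu m/\alpha}$. The mean of $\log(r^\alpha|\beta(r)|^\mu)$ over $[te^{-\ell},t]$, with respect to $dr/r$, is at least
$$\alpha\log t-\frac{\alpha\ell}2-\frac{\pi^2\mu m}{2\ell}\ \ge\ \alpha\log\frac t2-\pi\sqrt{\alpha\mu m}.$$

First take $(\alpha,\mu,t)=(s,\nu,1)$. Then some $r\in(0,1]$ satisfies $r^s|\beta(r)|^\nu\ge ce^{-\pi\sqrt{s\nu m}}$, and Proposition 4.1 bounds $E(r)$ from below.

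Next take $(\alpha,\mu)=(s+\frac12,2p)$ and any $t\in[a,1]$. One of the dyadic intervals $[h/2,h]$ that make up $[te^{-\ell},t]$ has at least the above mean. By Jensen's inequality, the integral in Proposition 4.1 is then at least $ce^{-\pi\sqrt{(2s+1)pm}}$.

Together with Propositions 3.1 and 3.2, this proves the main result.

**Theorem 4.2.** *Fix integers $s,\nu\ge1$ and numbers $\Lambda\ge1$ and $a\in(0,1]$. Consider the untruncated Method $\nu$ on the class of problems satisfying Assumptions 1 and 2. For all sufficiently large $m$,*
$$c\,m^{-s-\nu-7/2}\le e^{\pi\sqrt{s\nu m}}\ \mathcal E_{\nu,m}([0,1])\le Cm^2,$$
*and for every nonempty $\mathcal T\subset[a,1]$,*
$$c\,m^{-s-\nu-7/2}\le e^{\pi\sqrt{(2s+1)\lceil\nu/2\rceil m}}\ \mathcal E_{\nu,m}(\mathcal T)\le Cm .$$
*The constants depend only on $s,\nu,\Lambda,a$. Both lower bounds already hold for diagonal linear systems of dimension $\nu m+1$.*

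### 4.4 Remarks on the error bounds

(a) *Equal numbers of snapshot vectors.* With $N=\nu m$ vectors, all methods have the rate $e^{-\pi\sqrt{sN}}$ on $[0,1]$. On $[a,1]$, Method 1 has the rate $e^{-\pi\sqrt{(2s+1)N}}$, while Method 2 has only $e^{-\pi\sqrt{(2s+1)N/2}}$. By this measure, derivative snapshots are a disadvantage.

(b) *Higher derivatives.* At a fixed number of times, the exponent on $[a,1]$ improves only when a derivative of even order is added. Adding $\dot y$ leaves it unchanged. Adding $\ddot y$ as well multiplies it by $\sqrt2$.

(c) *Projection errors do not explain the result.* In Example A, $|\langle\mathbf e(t),\xi\rangle|/\|\xi\|$ is the distance from $y(t)$ to $V$. The first lower bound of Theorem 4.2 therefore also holds for the maximal projection error. An estimate that passes through this quantity, as those of [10] do, cannot give Proposition 3.2.

(d) *Equidistant times.* For $t_j=(j-1)/(m-1)$ we have $|\beta(r)|\ge c$ when $0\le r\le m^{-2}$. Take $h=m^{-2}$ in Proposition 4.1. For every fixed $\nu$, the worst-case error at any fixed positive time then decays at most algebraically in $m$. This includes $t=1$, although $y(1)\in V$.

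## 5. Discussion

For the class considered, the value of derivative snapshots depends on where accuracy is required. If the initial layer must be reproduced, the problem is one of interpolation. A derivative snapshot is then worth as much as another solution snapshot. If only later states matter, the layer enters through an integral. Solution snapshots at the nodes of Proposition 2.2 then give all of the exponential rate that first derivatives could supply. These nodes come from minimizing a scalar integral, with no solution of the full system.

Theorem 4.2 concerns the worst case, with times chosen before the system is known. Method 2 may still be better on an individual problem, and it may gain a power of $m$ in the worst case. We have assumed exact snapshots, a symmetric stiff part and an untruncated basis. How much truncation or snapshot error the cancellation in (3.9) tolerates is not settled here.
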